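\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm}
\usepackage{algorithm,algpseudocode,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_K}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sech}{sech}
\newcommand{\head}[1]{\par\textit{\textbf{#1:}}}
\allowdisplaybreaks

\begin{document}

\title{Near-Optimal Worst-Device Convergence in Over-the-Air Federated Distillation with Bounded Label Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}
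\maketitle

\begin{abstract}
In over-the-air federated distillation (FD), wireless devices (WDs) keep their models and exchange only per-class soft predictions, which are summed by the multiple-access channel. The available guarantee for an individual WD, due to Hu \emph{et al.}, bounds its expected squared gradient norm after $T$ rounds by $O(T^{-1/2})$ plus a constant that survives even on a noiseless channel. In this paper, we study the best guarantee that can be given to every WD. We assume smooth nonnegative losses, Lipschitz models, exact local gradients, bounded label skew, perfect channel state information, and an error-free downlink. We design a transceiver and a training schedule under which, for large $T$, the last iterates of all WDs simultaneously attain the rate $O(\min\{1/(pT),T^{-2/3}\}+\ln^2T/(\min\{\rho,1\}T))$. Here, $p$ is the smallest data share and $\rho$ is the effective signal-to-noise ratio of the weakest link. For fixed $\rho$, the rate is therefore $O(T^{-2/3})$, with no floor, whatever the number and sizes of the local datasets. We then prove that, if the number of classes may grow as $\ln T$ and the problem constants meet two mild conditions, no randomized first-order protocol with any channel code improves on this rate by more than a polylogarithmic factor. In particular, the worst WD is polynomially slower than the data-weighted average, even over an error-free uplink.
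\end{abstract}

\begin{IEEEkeywords}
Federated distillation, over-the-air computation, convergence rate, non-convex optimization, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Federated learning lets wireless devices (WDs) train together under a parameter server (PS) without moving their data \cite{fedavg}, but its uplink traffic grows with the model size. Federated distillation (FD) avoids this cost \cite{jeong}. Each WD uploads one averaged soft prediction per class, and the global average, which we call the teacher, regularizes local training. Since the PS needs only a weighted sum, the uploads can be superposed over the air \cite{ahn,hu}. No common model is formed in FD. A convergence guarantee should therefore cover the model of each WD, including WDs that hold little data.

The closest earlier work is that of Hu, Yan, Zhang, Zhang, and Letaief \cite{hu}, whose system model and stationarity measure we adopt. For learning rates $\eta_0/\sqrt t$, their Theorem 1 bounds the gradient of WD $i$ at a randomly chosen iterate by
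\begin{equation}\label{old}
\E\|\nabla F_i\|^2\le \frac{3f_{i,\max}}{\eta_0\sqrt T}+8\gamma L_2S+\text{channel terms}.
\end{equation}
Here, $\gamma$ is the distillation weight, $L_2$ is the Lipschitz constant of the model, and $f_{i,\max}$ and $S$ bound the loss and its gradient. With aligned signals and bounded noise, the channel terms are $O(T^{-1/2})$. The term $8\gamma L_2S$, which pays for the motion of the teacher, never decays.

The same term appears in the private extension \cite{hudp}, and the per-client analysis in \cite{nas} also keeps an additive teacher-drift term. The authors in \cite{scene} designed an unbiased noncoherent aggregator for over-the-air FD. Teacher drift can be handled by viewing training as descent on a joint objective, as done for centroid alignment in \cite{gca} and for convex personalized learning in \cite{hanzely}. In FD, however, this argument controls a data-weighted average, and the resulting bound for one WD blows up as its data share shrinks. On the converse side, order $1/T$ is optimal for a single smooth non-convex function \cite{carmon}, and the cost of a noisy channel in convex optimization was studied in \cite{jha}. These results do not identify the rate of the worst WD in FD.

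This paper makes the following contributions, under Assumptions 1--3 below and with exact local gradients.
\begin{itemize}
\item We propose a transceiver and a training schedule that use at most one gradient evaluation per WD and the same uplink slots per round as \cite{hu}. At a fixed signal-to-noise ratio (SNR) and bounded label skew, Theorem 1 replaces \eqref{old} by $O(T^{-2/3})$. The bound holds at the last iterate, for all WDs at once, and uniformly in their number and data shares. Bounded gradients and bounded losses are not needed.
\item We prove that the exponent $2/3$ cannot be improved uniformly in the data shares by any randomized first-order protocol, even with unlimited communication. The hard instances have two WDs, identical label distributions, and $O(\ln T)$ classes.
\item We prove that, on instances of the same size, every channel code incurs a further term of order $1/(\rho T)$ at SNR $\rho\ge1/T$, up to logarithms. The two lower bounds form Theorem 2, which matches Theorem 1 up to logarithms when the label skew is bounded.
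\end{itemize}

Several tools are borrowed. Sending digits separately over the air is known as bit-slicing \cite{slice}. Letting an agent move only when it gains enough is familiar from potential games \cite{chien}. Hidden chains of variables come from \cite{carmon}, splitting a chain between machines from \cite{arjevani}, and the use of a log barrier to remove flat regions of a softmax from \cite{agarwal}. What we add is a rule that certifies when the teacher may be frozen, and instances in which one WD must repeatedly obtain information from another through soft predictions.

Section II describes the system. Section III analyzes the existing recursion and poses the design problem. Section IV gives the proposed design and its rate, and Section V gives the converse. Section VI closes with open questions.

\section{System Model}
\subsection{FD System}
There are $M$ single-antenna WDs, an $N$-antenna PS, and $K$ classes. WD $i$ holds $B_i$ samples, of which the set $\mathcal B_i^k$, of size $B_i^k$, has label $k$. Let $B^k=\sum_iB_i^k>0$ and $B=\sum_iB_i$, and define
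\begin{equation}
p_i=\frac{B_i}{B},\quad \pi_i^k=\frac{B_i^k}{B_i},\quad \pi^k=\frac{B^k}{B},\quad \chi=\max_{i,k}\frac{\pi_i^k}{\pi^k}.
\end{equation}
We call $p_i$ the \emph{share} of WD $i$, and let $p>0$ be a lower bound on all shares. The \emph{label skew} $\chi$ equals $1$ for identical label distributions. If the pooled data are class-balanced, then $\chi\le K$ for every partition among the WDs.

On sample $b$, the model of WD $i$ with parameter $\bt\in\mathbb R^{D_i}$ has loss $f_{i,b}(\bt)$ and soft prediction $G_{i,b}(\bt)\in\Sigma$, where $\Sigma\subset\mathbb R^K$ is the probability simplex. Architectures may differ across WDs. Given a teacher $\br=(\br^1,\dots,\br^K)$, the local loss is
\begin{equation}
F_i(\bt;\br)=\frac1{B_i}\sum_{k}\sum_{b\in\mathcal B_i^k}\Big[f_{i,b}(\bt)+\gamma\|G_{i,b}(\bt)-\br^k\|^2\Big],
\end{equation}
where $\gamma>0$ and $\|\cdot\|$ is the Euclidean norm. For models $\Theta=(\bt_1,\dots,\bt_M)$, the global knowledge $\bq(\Theta)\in\Sigma^K$ is
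\begin{equation}\label{know}
\bq^k(\Theta)=\sum_i\mathbf c_i^k,\qquad \mathbf c_i^k=\frac1{B^k}\sum_{b\in\mathcal B_i^k}G_{i,b}(\bt_i).
\end{equation}
Following \cite{hu}, stationarity is measured against the true current knowledge, through
\begin{equation}
\bg_i(\Theta)=\nabla_{\bt}F_i(\bt_i;\br)\big|_{\br=\bq(\Theta)}.
\end{equation}
We write $\Theta_t=(\bt_{i,t})_i$ for the models after round $t$.

\subsection{Over-the-Air Uplink}
A round contains $K^2$ uplink slots. In a slot of round $t$, WD $i$ sends a symbol $\hat x_i$ with $|\hat x_i|^2\le P_i$, and the PS observes
\begin{equation}\label{chan}
\mathbf y=\sum_i\mathbf h_{i,t}\hat x_i+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma_n^2\mathbf I).
\end{equation}
The noise is independent across slots and of the channels. The channels are constant within a round and independent and identically distributed across rounds, which includes static channels. As in \cite{hu}, the PS has perfect channel state information (CSI) and an error-free downlink.

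Let the unit-norm receive beamformer $\mathbf w_t$ be any fixed function of the current CSI. The weakest-link SNR and the \emph{effective SNR} are
\begin{equation}\label{snr}
\rho_t=\min_i\frac{P_i|\mathbf w_t^H\mathbf h_{i,t}|^2}{\sigma_n^2},\qquad \rho=-8\ln\E\, e^{-\rho_t/8}.
\end{equation}
A static channel has $\rho=\rho_t$. We assume $\Pr\{\rho_t>0\}>0$, so that $\rho>0$.

\section{Convergence Analysis and Problem Formulation}
\subsection{Convergence Analysis}
We work under three assumptions.
\head{Assumption 1} For each $i$ and $\br\in\Sigma^K$, the function $F_i(\cdot;\br)$ is $L_1$-smooth, i.e., its gradient is $L_1$-Lipschitz.
\head{Assumption 2} Each $G_{i,b}$ is differentiable and $L_2$-Lipschitz.
\head{Assumption 3} Each $f_{i,b}$ is nonnegative, and the initial models satisfy $F_i(\bt_{i,0};\br)\le\Delta$ for all $i$ and $\br\in\Sigma^K$.

The first two are the smoothness and Lipschitz conditions of \cite{hu}, stated globally and with the teacher made explicit. For nonnegative losses, the loss bound in \cite{hu} gives Assumption 3 with $\Delta=\max_if_{i,\max}$. Define
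\begin{gather*}
\Psi(\Theta,\br)=\sum_ip_iF_i(\bt_i;\br),\\
\|\br\|_\pi^2=\sum_k\pi^k\|\br^k\|^2,\qquad \|\br\|_{(i)}=\sum_k\pi_i^k\|\br^k\|.
\end{gather*}
Jensen's inequality gives $\|\br\|_{(i)}\le\sqrt\chi\|\br\|_\pi$.

\head{Lemma 1} Under Assumption 2, for all real teachers $\br,\br'$,
\begin{gather}
\Psi(\Theta,\br)=\Psi(\Theta,\bq(\Theta))+\gamma\|\br-\bq(\Theta)\|_\pi^2,\label{pyth}\\
\|\nabla F_i(\bt;\br)-\nabla F_i(\bt;\br')\|\le2\gamma L_2\|\br-\br'\|_{(i)}.\label{gradlip}
\end{gather}
If $\br,\br'\in\Sigma^K$, then also
\begin{equation}\label{vallip}
|F_i(\bt;\br)-F_i(\bt;\br')|\le\gamma\min\{2,\,3\|\br-\br'\|_{(i)}\}.
\end{equation}
\begin{proof}
Deferred to Appendix A.
\end{proof}

As a baseline, we record what the standard joint-objective argument yields for the recursion of \cite{hu}, namely $\bt_{i,t}=\bt_{i,t-1}-\eta_t\nabla F_i(\bt_{i,t-1};\hat\br_t)$. Its teacher is $\hat\br_t=\bq(\Theta_{t-1})+\mathbf d_t+\hat{\mathbf n}_t$. Given the past and the CSI, the misalignment $\mathbf d_t$ is fixed and the noise $\hat{\mathbf n}_t$ has mean zero. Let $\Phi_{1,i,t}=\|\mathbf d_t\|_{(i)}$ and $\Phi_{2,i,t}^2=\E\sum_k\pi_i^k\|\hat{\mathbf n}_t^k\|^2$.

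\head{Proposition 1} Under Assumptions 1--3 and $0<\eta_t\le1/L_1$, this recursion satisfies
\begin{multline}
\sum_{t=1}^T\eta_t\sum_ip_i\E\|\bg_i(\Theta_{t-1})\|^2\le2\Delta\\
+4\gamma^2L_2^2\sum_{t=1}^T\sum_ip_i\big(\eta_t\E\Phi_{1,i,t}^2+L_1\eta_t^2\Phi_{2,i,t}^2\big).
\end{multline}
\begin{proof}
Deferred to Appendix A.
\end{proof}

Over an error-free uplink with $\eta_t=1/L_1$, the data-weighted average is thus at most $2L_1\Delta/T$ at a uniformly chosen iterate. With aligned signals, bounded noise, and $\eta_t=\eta_0/\sqrt t$, a single WD gets $O(\ln T/(p_i\sqrt T))$. The floor in \eqref{old} has been traded for the factor $1/p_i$, which can be arbitrarily large.

\subsection{Problem Formulation}
We optimize over all \emph{first-order protocols}, defined as follows. In each round, WD $i$ queries one point and learns the values and first derivatives there of all its $f_{i,b}$ and $G_{i,b}$. It has no other access to these functions. The WDs then use the $K^2$ slots of \eqref{chan}, which is the only uplink. After any slot, the PS may broadcast any function of its past observations. The queries, symbols, and final model of a WD are arbitrary measurable functions of its own answers, the broadcasts, and a shared random seed. Dataset sizes, CSI, and the constants of Assumptions 1--3 are known. The problem is
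\begin{equation*}
\mbox{(P1)}\qquad \inf_{\text{protocols}}\ \sup_{\text{instances}}\ \max_i\ \E\|\bg_i(\Theta_T)\|^2.
\end{equation*}
This is the per-WD criterion of \eqref{old}. Our upper bound holds for the larger quantity $\E\max_i\|\bg_i(\Theta_T)\|^2$.

\section{Near-Optimal Transceiver Design}
Fix an accuracy $\epsilon>0$ and a failure probability $\delta\in(0,1)$. Set
\begin{equation}\label{par}
\begin{gathered}
\mu=\min\Big\{\frac1p,\,1+\frac{12\chi\gamma L_2}{\epsilon}\Big\},\qquad \tau=\frac{\epsilon}{12\gamma L_2\sqrt\chi},\\
Q=1+\big\lceil(288\chi\gamma L_2^2+32\mu L_1)\Delta/\epsilon^2\big\rceil,\\
J=\big\lceil\log_2\max\{2\sqrt K/\tau,\,2\mu\}\big\rceil,\\
E_0=\Big\lceil\frac8\rho\ln\frac{2(K^2+1)(J+1)Q}{\delta}\Big\rceil,\quad E=(J+1)E_0.
\end{gathered}
\end{equation}
Training is divided into at most $Q$ frames. A frame has $E$ training rounds followed by $E$ aggregation rounds, during which the models do not change.

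\subsection{Transmit Signal Design}
The aggregation rounds estimate $\bq(\Theta)$ and one more scalar, the total share $m=\sum_{i\in\mathcal A}p_i$ of a set $\mathcal A$ of active WDs defined below. WD $i$ thus holds $K^2+1$ numbers in $[0,1]$: the entries of the vectors $\mathbf c_i^k$ in \eqref{know}, and $p_i\mathbf 1\{i\in\mathcal A\}$. It expands each such number as
\begin{equation}\label{digits}
x_i=\sum_{j=1}^J2^{-j}x_{i,j}+2^{-J}x_{i,0},
\end{equation}
with digits $x_{i,j}\in\{0,1\}$ for $j\ge1$ and a remainder $x_{i,0}\in[0,1]$.

Each layer $j=0,\dots,J$ is repeated in $E_0$ rounds. The knowledge entries occupy the real parts of the $K^2$ slots, and the extra scalar occupies the imaginary part of the first slot. WD $i$ multiplies its symbols by $\lambda_t/(\mathbf w_t^H\mathbf h_{i,t})$, where $\lambda_t=\sigma_n\sqrt{\rho_t/2}$. All WDs are silent if $\rho_t=0$.

The PS averages $\mathbf w_t^H\mathbf y/\lambda_t$ over the repetitions with weights proportional to $\rho_t$, using zero if all weights vanish. It rounds the digit layers to integers and recombines the layers by \eqref{digits}. Finally, it projects the estimate of each class onto $\Sigma$. Denote the results by $\hat\bq$ and $\hat m$.

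\head{Proposition 2} This transceiver meets the peak power constraints. With probability at least $1-\delta$, in every frame,
\begin{equation}\label{good}
\|\hat\bq-\bq(\Theta)\|_\pi\le\tau/4,\qquad |\hat m-m|\le1/(4\mu).
\end{equation}
\begin{proof}
Deferred to Appendix B.
\end{proof}

\subsection{Training Schedule and Convergence Rate}
In a training round with teacher $\br$, WD $i$ performs
\begin{equation}\label{step}
\bt_i\leftarrow\bt_i-\frac{\nabla F_i(\bt_i;\br)}{L_1}\quad\text{if }\|\nabla F_i(\bt_i;\br)\|>\frac\epsilon2,
\end{equation}
and otherwise does not move. A WD that has stopped stays put until the teacher changes. Since soft predictions are bounded, the remaining WDs can then shift the knowledge by only $O(\chi m)$, however long they train. Once $m$ is small and the teacher is accurate, the teacher can therefore be frozen for good. Algorithm 1 implements this rule.

\begin{algorithm}[t]
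\caption{Over-the-air FD with teacher freezing}
\begin{algorithmic}[1]
\State Set each $\br^k$ to the uniform distribution.
\For{frame $1,\dots,Q$}
\State All WDs run \eqref{step} for $E$ rounds.
\State Let $\mathcal A$ contain the WDs that moved in all $E$ rounds.
\State Obtain $\hat\bq$ and $\hat m$ in $E$ aggregation rounds.
\If{$\|\hat\bq-\br\|_\pi>\tau$}
\State \emph{Refresh:} broadcast $\br\leftarrow\hat\bq$.
\ElsIf{$\hat m>1/(2\mu)$}
\State \emph{Wait:} keep $\br$.
\Else
\State \emph{Freeze:} leave the loop.
\EndIf
\EndFor
\State All WDs run \eqref{step} with the final $\br$ in every later round.
\end{algorithmic}
\end{algorithm}

\head{Theorem 1} Let Assumptions 1--3 hold. With probability at least $1-\delta$, Algorithm 1 satisfies $\max_i\|\bg_i(\Theta_t)\|\le\epsilon$ for all $t\ge T_\epsilon$, where
\begin{equation}\label{Teps}
T_\epsilon=\frac{112\mu L_1\Delta}{\epsilon^2}+2E\Big(1+\frac{288\chi\gamma L_2^2\Delta}{\epsilon^2}\Big).
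\end{equation}
Moreover, there are a universal constant $C$ and a threshold $T_0$, depending only on $L_1,L_2,\gamma,\Delta,\chi$, with the following property. Let $\bar\rho=\min\{\rho,1\}$. If $T\ge\max\{T_0,K\}$ and $\bar\rho T\ge C\ln^2T$, then $\epsilon$ and $\delta$ can be chosen so that
\begin{multline}\label{upper}
\E\max_i\|\bg_i(\Theta_T)\|^2\le C\bigg[\frac{\chi\gamma L_2^2\Delta\ln^2T}{\bar\rho\,T}\\
+\min\Big\{\frac{L_1\Delta}{pT},\Big(\frac{\chi\gamma L_1L_2\Delta}{T}\Big)^{2/3}\Big\}\bigg].
\end{multline}
\begin{proof}
Deferred to Appendix C.
\end{proof}

The product $\gamma L_2$, which sets the floor in \eqref{old}, now appears only in vanishing terms. For given $\rho$ and $\chi$, the bound does not depend on $M$ or on the model dimensions, and it remains $O(T^{-2/3})$ as $p\to0$.

\subsection{Complexity Analysis}
A WD evaluates its model and gradient at most once per round. The PS spends $O(NK^2)$ operations per round on combining, apart from choosing $\mathbf w_t$, and $O(K^2\ln K)$ per frame on projections. The normalization statistics that \cite{hu} uploads separately are not needed. The beamformer enters only through $\rho$, so any rule for choosing it can be used, and a larger weakest-link gain improves the bound.

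\section{Optimality and Performance Comparison}
We next bound Problem (P1) from below.

\head{Theorem 2} Let $L_1\ge\gamma L_2^2$ and $\Delta\ge6\gamma$. There are a universal constant $c>0$ and a threshold $T_1$, depending only on $L_1/(\gamma L_2^2)$ and $\Delta/\gamma$, with the following property. Let $T\ge T_1$, $p\in(0,1/2]$, and $\rho\ge1/T$. For every first-order protocol, some instance satisfying Assumptions 1--3 has
\begin{multline}\label{lower}
\max_i\E\|\bg_i(\Theta_T)\|^2\ge c\bigg[\frac{\gamma L_2^2\Delta}{\rho\,T\ln^3T}\\
+\min\Big\{\frac{L_1\Delta}{pT},\frac{(\gamma L_1L_2\Delta/T)^{2/3}}{(\ln T)^{1/3}}\Big\}\bigg].
\end{multline}
The instance has two WDs with shares at least $p$, label skew $\chi=1$, $K=\lceil96\ln T\rceil$ classes, and a static single-antenna channel on which both WDs have SNR $\rho$. With the first term removed, \eqref{lower} holds even if the WDs share all answers without error after each round.
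\begin{proof}
Deferred to Appendix D.
\end{proof}

In both constructions behind Theorem 2, WD 1 must pass a sequence of flat regions, each with a hidden exit direction that we call a key. Its soft predictions show where it is stuck, and WD 2 is stationary only if its own predictions supply the corresponding key. In the first construction, WD 2 has a share of about $\max\{p,\epsilon\}$, the number of keys is about the reciprocal of this share, and each key costs about $\epsilon^{-2}$ queries. In the second, about $\epsilon^{-2}$ keys must cross the channel.

For bounded $\chi$ and under the hypotheses of both theorems, the value of (P1) over instances with $K\le T$ is therefore, up to powers of $\ln T$,
\begin{equation}
\min\Big\{\frac{L_1\Delta}{pT},\Big(\frac{\gamma L_1L_2\Delta}{T}\Big)^{2/3}\Big\}+\frac{\gamma L_2^2\Delta}{\rho T}.
\end{equation}
For fixed $\rho$ and unrestricted shares, the gap between the two theorems is only $O((\ln T)^{1/3})$. Ignoring constants and logarithms, the smallest share stops mattering below $T^{-1/3}$, and the channel stops limiting the rate once $\rho$ exceeds $\max\{p,T^{-1/3}\}$.

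Two points delimit the comparison with \cite{hu}. First, Theorem 1 concerns Algorithm 1; for the unchanged recursion we claim only Proposition 1. Second, the losses in Theorem 2 are unbounded above. The converse thus applies to the class defined by Assumptions 1--3, and not to the subclass with globally bounded losses and gradients.

\section{Conclusions and Future Directions}
We studied how fast every WD can be made stationary in over-the-air FD with exact gradients and bounded label skew. Layered transmission and a certified freezing of the teacher give the floor-free rate $O(T^{-2/3})$ at any fixed effective SNR, uniformly in the data shares. Two lower bounds show that the dependence on the horizon, the smallest share, and the SNR is optimal up to logarithms when $O(\ln T)$ classes are allowed.

Our converse does not cover a fixed number of classes or many WDs with equal datasets, where faster rates may be possible. The optimal dependence on $\chi$ and the exact logarithmic factors are also open. Mini-batch gradients and an experimental evaluation are left for future work.

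\appendices
\section{Proofs of Lemma 1 and Proposition 1}
The vector $\bq^k(\Theta)$ is the mean of the $B^k$ predictions with label $k$. Their squared distances to $\br^k$ therefore sum to their squared distances to $\bq^k$ plus $B^k\|\br^k-\bq^k\|^2$. This gives \eqref{pyth}.

Changing $\br^k$ to $\br'^k$ changes the gradient of a sample by $2\gamma(\partial G_{i,b}/\partial\bt)^\top(\br^k-\br'^k)$, and the Jacobian has norm at most $L_2$. This gives \eqref{gradlip}. The simplex has diameter $\sqrt2$, so on it $\br^k\mapsto\|G_{i,b}-\br^k\|^2$ takes values in $[0,2]$ and is $2\sqrt2$-Lipschitz. This gives \eqref{vallip}.

For Proposition 1, condition on the past and the CSI. Write $\bq=\bq(\Theta_{t-1})$ and $\bg=\bg_i(\Theta_{t-1})$. Let $\bar\bg$ and $v$ be the mean and total variance of the update direction. Smoothness and $L_1\eta_t\le1$ give
\begin{align*}
&\E F_i(\bt_{i,t};\bq)-F_i(\bt_{i,t-1};\bq)\\
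&\quad\le-\eta_t\bg^\top\bar\bg+\tfrac12L_1\eta_t^2(\|\bar\bg\|^2+v)\\
&\quad\le-\tfrac12\eta_t\|\bg\|^2+\tfrac12\eta_t\|\bar\bg-\bg\|^2+\tfrac12L_1\eta_t^2v.
\end{align*}
The gradient is affine in the teacher. Hence \eqref{gradlip} yields $\|\bar\bg-\bg\|\le2\gamma L_2\Phi_{1,i,t}$ and $\E v\le4\gamma^2L_2^2\Phi_{2,i,t}^2$. By \eqref{pyth}, $\Psi(\Theta_t,\bq(\Theta_t))\le\Psi(\Theta_t,\bq)$. Weight by $p_i$, sum over $i$ and $t$, and use that $\Psi$ is nonnegative and initially at most $\Delta$. \hfill$\square$

\section{Proof of Proposition 2}
An unscaled symbol has squared modulus at most $2$, and $2\lambda_t^2\le P_i|\mathbf w_t^H\mathbf h_{i,t}|^2$. The power constraints follow.

Each real component of $\mathbf w_t^H\mathbf y/\lambda_t$ is the desired sum plus Gaussian noise of variance $1/\rho_t$. Given the channels, the weighted average has noise variance $1/\sum_t\rho_t$, where the sum runs over the $E_0$ repetitions. This noise does not depend on the data sent. By \eqref{snr}, its magnitude reaches $1/2$ with probability at most
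\[
2\,\E\exp\Big(-\sum_t\rho_t/8\Big)=2e^{-E_0\rho/8}.
\]
This bound also covers the event that all the $\rho_t$ vanish, which we count as a failure.

There are at most $(K^2+1)(J+1)Q$ averages. With probability at least $1-\delta$, all their errors are below $1/2$. Every digit sum is then decoded exactly, so each of the $K^2+1$ sums has error at most
\[
2^{-J-1}\le\min\{\tau/(4\sqrt K),\,1/(4\mu)\}.
\]
Projection onto $\Sigma$ does not increase the distance to $\bq^k\in\Sigma$, which proves \eqref{good}. \hfill$\square$

\section{Proof of Theorem 1}
In Steps 1--3 we assume that \eqref{good} holds in every frame. By smoothness, every move in \eqref{step} lowers $F_i(\cdot;\br)$ by at least $\epsilon^2/(8L_1)$.

\emph{Step 1: Number of frames.} Consider a refresh of size $d=\|\hat\bq-\br\|_\pi>\tau$. By \eqref{good}, $\|\hat\bq-\bq\|_\pi\le d/4$ and $\|\br-\bq\|_\pi\ge3d/4$. By \eqref{pyth}, the refresh lowers $\Psi(\Theta,\br)$ by at least $\gamma d^2/2$. Thus $\Psi$ never increases and stays in $[0,\Delta]$. The number of refreshes $N_r$ and their sizes obey
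\begin{equation}\label{refresh}
N_r\le\frac{2\Delta}{\gamma\tau^2}=\frac{288\chi\gamma L_2^2\Delta}{\epsilon^2},\qquad\sum d\le\frac{2\Delta}{\gamma\tau}.
\end{equation}

A frame that ends in a wait has $m\ge1/(4\mu)$, and each WD in $\mathcal A$ moved $E$ times. That frame lowered $\Psi$ by at least $E\epsilon^2/(32\mu L_1)$. The number of waits is therefore
\[
N_w\le32\mu L_1\Delta/(E\epsilon^2).
\]
Since $N_r+N_w\le Q-1$, a freeze occurs, and it does so within $2E(N_r+N_w+1)$ rounds.

\emph{Step 2: Rounds after the freeze.} At the freeze, $F_i(\bt_i;\br)\le\Psi/p_i\le\Delta/p$. Also, $F_i(\bt_i;\br)$ increases only at refreshes. By \eqref{vallip} and \eqref{refresh},
\[
F_i(\bt_i;\br)\le\Delta+3\gamma\sqrt\chi\sum d\le\Delta\Big(1+\frac{72\chi\gamma L_2}{\epsilon}\Big).
\]
Together these give $F_i(\bt_i;\br)\le6\mu\Delta$. Each WD thus makes at most $48\mu L_1\Delta/\epsilon^2$ further moves, in consecutive rounds. Afterwards it rests at a point with $\|\nabla F_i(\bt_i;\br)\|\le\epsilon/2$. Adding the rounds of Step 1 shows that all WDs are at rest by round $T_\epsilon$.

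\emph{Step 3: The frozen teacher stays accurate.} Let $\bq$ be the knowledge at the freeze and $\bq'$ the knowledge at any later time. The freeze conditions and \eqref{good} give $\|\bq-\br\|_\pi\le5\tau/4$ and $m<1/\mu$. If $\mu=1/p$, then $\mathcal A$ is empty. In either case of the definition of $\mu$, we have $m\le\epsilon/(12\chi\gamma L_2)$.

WDs outside $\mathcal A$ never move again, and $B_i^k/B^k\le\chi p_i$. Hence $\|\bq'^k-\bq^k\|\le\sqrt2\chi m$ for every $k$. By \eqref{gradlip}, for all $i$ and $t\ge T_\epsilon$,
\begin{align*}
\|\bg_i(\Theta_t)\|&\le\frac\epsilon2+2\gamma L_2\Big(\frac54\sqrt\chi\,\tau+\sqrt2\chi m\Big)\\
&\le\Big(\frac12+\frac5{24}+\frac{\sqrt2}6\Big)\epsilon<\epsilon.
\end{align*}

\emph{Step 4: Proof of \eqref{upper}.} Let $\delta=T^{-4}$, and let $\epsilon^2$ be $C_1\ge1$ times the bracket in \eqref{upper}. For $T\ge T_0$, the minimum in that bracket is at least $L_1\Delta/T$, and so is $\epsilon^2$. After enlarging $T_0$, this gives $\mu\le T$, $1/\tau\le T$, and $Q\le T^2$. Since $K\le T$, we get $E\le C_2\ln^2T/\bar\rho$ with a universal $C_2$ independent of $C_1$. Whichever term attains the minimum,
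\[
\frac{\mu L_1\Delta}{\epsilon^2}\le\Big(\frac1{C_1}+\frac{12}{C_1^{3/2}}\Big)T,\qquad\frac{E\chi\gamma L_2^2\Delta}{\epsilon^2}\le\frac{C_2T}{C_1}.
\]
Also $2E\le T/2$ if $C\ge4C_2$. A large universal $C_1$ therefore ensures $T_\epsilon\le T$.

It remains to cover the failure event. The teacher always lies in $\Sigma^K$ and changes at most $Q$ times. By \eqref{vallip}, $F_i(\bt_{i,T};\bq(\Theta_T))\le\Delta+2\gamma(Q+1)$ surely. A nonnegative $L_1$-smooth function satisfies $\|\nabla F\|^2\le2L_1F$. For large $T_0$, it follows that
\[
\E\max_i\|\bg_i\|^2\le\epsilon^2+\frac{2L_1(\Delta+2\gamma(Q+1))}{T^4}\le2\epsilon^2.
\]
Take $C=\max\{2C_1,4C_2\}$. \hfill$\square$

\section{Proof of Theorem 2}
\subsection{Normalization and a Two-WD Template}
Start from an instance with $\gamma=L_2=1$. Use the losses $\gamma f(L_2\bt)$, the models $G(L_2\bt)$, and the weight $\gamma$. This multiplies values by $\gamma$, gradients by $\gamma L_2$, and smoothness by $\gamma L_2^2$, so both sides of \eqref{lower} scale by $\gamma^2L_2^2$. We may thus assume $\gamma=L_2=1$, $L_1\ge1$, and $\Delta\ge6$.

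Below, $O(\cdot)$, $c_1$, and $c_2$ involve universal constants only, $T$ is large in terms of $L_1$ and $\Delta$, and $\nu=10^{-4}$. All initial parameters are zero. We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product divided by $K$, and $\|\cdot\|_K$ for its norm. The two halves of $\bv\in\mathbb R^{2K}$ are $\bv'$ and $\bv''$. Scalar functions act entrywise.

A function on a Euclidean space that is $O(1)$ in magnitude and $\Lambda$-smooth has gradient $O(\sqrt\Lambda)$. Products of two such functions, and their compositions with a fixed $C^2$ function, are therefore $O(\Lambda)$-smooth. We use this without further comment.

Both WDs have uniform label distributions. An instance is specified by the shares, by signals $\bs_i(\bt_i)\in[-1,1]^{2K}$ with $O(1)$-smooth entries, and by $O(L_1)$-smooth functions $W_i(\bt_i)\ge0$. On every sample of class $k$, let
\begin{align*}
G_{i,b}&=\tfrac14(1+s'_{i,k},\,1-s'_{i,k},\,1+s''_{i,k},\,1-s''_{i,k},\,0,\dots,0),\\
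f_{i,b}&=(1-p_i)\big(W_i/4+1-\|G_{i,b}\|^2\big)\ge0.
\end{align*}
In each class, the prediction of WD $i$ minus the true knowledge is $1-p_i$ times the difference of the two predictions. The inner product of the two predictions, averaged over the classes, is $\frac14+\frac18\ip{\bs_1}{\bs_2}$. The chain rule then gives
\begin{equation}\label{template}
\bg_i=\frac{1-p_i}4\,\nabla_{\bt_i}\big(W_i-\ip{\bs_1}{\bs_2}\big).
\end{equation}

The models are $O(1)$-Lipschitz, and $F_i(\cdot;\br)$ is $O(L_1)$-smooth uniformly over $\br\in\Sigma^K$. Replacing $\bt_i$ by a small universal multiple of itself enforces Assumptions 1 and 2. This changes gradients by a universal factor, which we absorb into $c_1$ and $c_2$. Assumption 3 holds whenever
\begin{equation}\label{init}
(1-p_i)W_i(\mathbf0)/4+3\le\Delta.
\end{equation}

\subsection{Cells and the Reader}
Fix a nondecreasing $C^2$ function $\omega$ that is $0$ on $(-\infty,\frac12]$ and $\pi/2$ on $[\frac34,\infty)$, with $\omega'\le12$. Let $\psi=\sin^2\omega$ and $\phi(x)=(x-\frac14)_+^3$. Then $0\le\psi'\le12$, and both $\psi$ and $\phi$ vanish on $(-\infty,\frac14]$.

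A \emph{cell} is a block of variables $\bz\in\mathbb R^K$ with a \emph{key} $\bb\in\{\pm1\}^K$. Its \emph{reading} and \emph{penalty} are
\[
x=\ip{\bb}{\tanh\bz},\qquad R(\bz)=\frac1K\sum_k(|z_k|-2)_+^2.
\]
Both are $O(1/K)$-smooth. All keys will be independent and uniform. For any fixed $\mathbf t\in[-1,1]^K$, Hoeffding's inequality \cite{hoeffding} gives
\begin{equation}\label{hoef}
\Pr\{\ip{\bb}{\mathbf t}\ge1/4\}\le e^{-K/32}\le T^{-3}.
\end{equation}

\head{Lemma D.1} Let $x\le3/4$, $\lambda\in(0,1]$, and $\lambda_k\ge\lambda$ for all $k$. The vector with entries $\lambda_k\,\partial x/\partial z_k-\partial R/\partial z_k$ has norm at least $\lambda/(400\sqrt K)$.
\begin{proof}
Put $t_k=b_kz_k$. Since $\tanh2>0.96$ and $x\le3/4$, at least $K/10$ indices have $t_k<2$. For such an index, $Kb_k$ times the entry equals $\lambda_k\sech^2t_k+2(-t_k-2)_+$. This is at least $\lambda\sech^23>\lambda/102$. Finally, $102\sqrt{10}<400$.
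\end{proof}

Let $n<T^{3/2}$. By \eqref{hoef} and a union bound, there are vectors $\ba_1,\dots,\ba_n\in\{\pm1\}^K$ with $\ip{\ba_j}{\ba_\ell}\le1/4$ for $j\ne\ell$. They are fixed and public. The \emph{reader} consists of $n$ cells $\bz_\ell$, with keys $\bb_\ell$ and readings $x_\ell$. Define
\begin{align*}
\alpha_\ell&=(1-\psi(x_\ell))\prod_{j<\ell}\psi(x_j),\\
\bu&=\sum_\ell\alpha_\ell\,(\ba_\ell,\ \tanh\bz_\ell)\in[-1,1]^{2K},\\
\mathcal W&=\sum_\ell\big[5-4\psi(x_\ell)-\phi(x_\ell)+R(\bz_\ell)\big]\ge0.
\end{align*}
Here $\sum_\ell\alpha_\ell\le1$ and $\mathcal W(\mathbf0)=5n$. The key $\bb_\ell$ enters $\bu$ and $\mathcal W$ only through $\psi(x_\ell)$ and $\phi(x_\ell)$.

Call the reader \emph{unfinished} if some reading is at most $3/4$, and call the first such index its \emph{position}. If the position is $\ell$ and $x_\ell\le1/2$, then $\alpha_\ell=1$ and $\bu=(\ba_\ell,\tanh\bz_\ell)$.

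\head{Lemma D.2} The function $\mathcal W$ and the entries of $\bu$ are $O(1)$-smooth, uniformly in $n$. Moreover, let the position be $\ell$, and let $\bY\in[-1,1]^{2K}$ be a constant vector with $\|\bY''\|_\infty\le2\nu$. Suppose that $x_\ell>1/2$, or that $b_{\ell,k}Y''_k\ge\nu/2$ for all $k$. Then
\[
\big\|\nabla_{\bz_\ell}\big(\mathcal W-\ip{\bY}{\bu}\big)\big\|\ge\nu/(800\sqrt K).
\]
\begin{proof}
The function $\mathcal W$ is a sum of $O(1)$-smooth functions of disjoint blocks. For $\bu$, let dots denote derivatives along a unit-speed line, and put $\omega_j=\omega(x_j)$. Since the blocks are disjoint, $\sum_j(\dot\omega_j^2+|\ddot\omega_j|)=O(1)$.

Consider the unit vector $\bA=\bigotimes_j(\cos\omega_j,\sin\omega_j)$. Rotating the factors in a set $I$ by $\pi/2$ gives vectors $\bA_I$, which are orthonormal. Hence
\begin{align*}
\dot\bA&=\sum_j\dot\omega_j\bA_{\{j\}},\\
\ddot\bA&=\sum_j(\ddot\omega_j\bA_{\{j\}}-\dot\omega_j^2\bA)+2\sum_{j<j'}\dot\omega_j\dot\omega_{j'}\bA_{\{j,j'\}}
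\end{align*}
have norm $O(1)$. The $\alpha_j$ are sums of squared entries of $\bA$ over disjoint index sets. Therefore $\sum_j|\dot\alpha_j|\le2\|\dot\bA\|$ and $\sum_j|\ddot\alpha_j|\le2\|\dot\bA\|^2+2\|\ddot\bA\|$. The product rule now bounds the second derivative of each entry of $\bu$.

For the gradient bound, hold everything but $\psi(x_\ell)$ fixed. Then $\ip{\bY}{\bu}$ is affine in $\psi(x_\ell)\in[0,1]$ with values in $[-2,2]$, so its slope is at least $-4$. The negative of the stated gradient thus has the form in Lemma D.1, with
\[
\lambda_k\ge\phi'(x_\ell)+\alpha_\ell b_{\ell,k}Y''_k.
\]
If $x_\ell>1/2$, this is at least $3/16-2\nu\ge\nu/2$. Otherwise $\alpha_\ell=1$, and it is at least $\nu/2$ by hypothesis.
\end{proof}

\subsection{The Computation Term}
\emph{Construction.} Put $m_0=\max\{p,(L_1\Delta K/T)^{1/3}\}$, which is at most $1/2$ for large $T$, and
\[
m=\frac1{\lfloor1/m_0\rfloor},\qquad n=\Big\lfloor\frac{\Delta}{6m}\Big\rfloor,\qquad H=\Big\lfloor\frac{2T}n\Big\rfloor+1.
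\]
Then $m_0\le m\le\min\{2m_0,1/2\}$, $\Delta/(12m)\le n\le T$, and $2T<nH\le3T$. WD 2 has one sample per class and WD 1 has $1/m-1$, so $p_2=m$. WD 1 is the reader, with $\bs_1=\bu$ and $W_1=\mathcal W$.

WD 2 has logits $\bm\xi\in\mathbb R^n$ with $\bm\beta=\operatorname{softmax}(\bm\xi)$. For each stage $\ell\le n$, it also has $H$ \emph{chain cells} $\bz_{\ell,j}$ with readings $x_{\ell,j}$, and a \emph{release cell} $\tilde\bz_\ell$ with reading $y_\ell$. Each cell has its own key. With $x_{\ell,0}=1$, define
\begin{align*}
Z_\ell&=\frac1H\sum_{j=1}^H\psi(x_{\ell,j-1})\frac{1+x_{\ell,j}}2\in[0,1],\\
V_\ell&=Z_\ell+\psi(Z_\ell)\frac{1+y_\ell}2+\psi(y_\ell)\in[0,3],\\
\bs_2&=\sum_\ell\beta_\ell\,\big(\ba_\ell,\ \nu\psi(y_\ell)\bb_\ell\big),\\
W_2&=\frac1{8n}\sum_\ell\ln\frac1{n\beta_\ell}+\nu\Big(3-\sum_\ell\psi(\beta_\ell)V_\ell\Big)\\
&\quad+\sum_\ell\Big(R(\tilde\bz_\ell)+\frac1H\sum_jR(\bz_{\ell,j})\Big).
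\end{align*}
Its parameters are $\bm\xi$, the $\tilde\bz_\ell$, and the rescaled blocks $\bz_{\ell,j}/\sqrt{L_1HK}$.

\emph{Admissibility.} The first term of $W_2$ is nonnegative by Jensen's inequality. Its gradient is $(\bm\beta-\mathbf1/n)/8$, which is $O(1)$-Lipschitz. At most one $\beta_\ell$ exceeds $1/2$, so $W_2\ge0$.

Along a unit direction $\be$, with $\bar e=\sum_j\beta_je_j$, we have $\dot\beta_\ell=\beta_\ell(e_\ell-\bar e)$ and $\ddot\beta_\ell=\beta_\ell[(e_\ell-\bar e)^2-\sum_j\beta_j(e_j-\bar e)^2]$. Thus $\sum_\ell(|\dot\beta_\ell|+|\ddot\beta_\ell|)=O(1)$, and the entries of $\bs_2$ are $O(1)$-smooth.

Each chain cell occurs in at most two terms of $Z_\ell$. Hence $Z_\ell$ and the chain penalties are $O(1/(HK))$-smooth in the cells, and $O(L_1)$-smooth in the parameters. So is $\psi(\beta_\ell)V_\ell$. At any point, at most one of these $n$ products has a nonzero Hessian, so $W_2$ is $O(L_1)$-smooth. Finally, \eqref{init} holds because $5mn/4\le\Delta/4$ and $W_2(\mathbf0)\le3\nu$.

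\head{Lemma D.3} If the reader is unfinished, then
\begin{equation}\label{d3}
\max_i\|\bg_i\|^2\ge c_1\min\{m^2/K,\ 1/n^2,\ L_1/H\}.
\end{equation}
\begin{proof}
We use \eqref{template}, where $1-p_1=m$ and $1-p_2\ge1/2\ge m$. Let $\ell$ be the position. If $x_\ell>1/2$, apply Lemma D.2 with $\bY=\bs_2$. Otherwise $\bs_1=(\ba_\ell,\tanh\bz_\ell)$. Put $\Omega=\ip{\bs_1}{\bs_2}-W_2$ and take the first case that applies.

1) $\beta_\ell\le3/4$. Without the logarithmic term, the derivative of $\Omega$ in $\beta_j$ is
\[
U_j=\ip{\ba_\ell}{\ba_j}+\nu\psi(y_j)\ip{\bb_j}{\tanh\bz_\ell}+\nu\psi'(\beta_j)V_j.
\]
We have $U_\ell\ge1-\nu$, and $U_j\le1/4+37\nu$ for $j\ne\ell$. So $U_\ell-U_j\ge1/2$ for $j\ne\ell$, and
\begin{align*}
\frac{\partial\Omega}{\partial\xi_\ell}&=\beta_\ell\sum_j\beta_j(U_\ell-U_j)-\frac{\beta_\ell-1/n}8\\
&\ge\beta_\ell\Big(\frac{1-\beta_\ell}2-\frac18\Big)+\frac1{8n}\ge\frac1{8n}.
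\end{align*}

2) Some $x_{\ell,j}\le3/4$. Take the first such $j$. Then $\psi(\beta_\ell)=\psi(x_{\ell,j-1})=1$, $\partial Z_\ell/\partial x_{\ell,j}\ge1/(2H)$, and $\partial V_\ell/\partial Z_\ell\ge1$. Lemma D.1 with $\lambda=\nu/2$ applies to $H\nabla_{\bz_{\ell,j}}\Omega$. In the rescaled parameters, the gradient of $\Omega$ has norm at least $\frac{\nu}{800}\sqrt{L_1/H}$.

3) $y_\ell\le3/4$. Now $Z_\ell\ge7/8$, so
\[
\partial\Omega/\partial y_\ell=\nu/2+\nu\psi'(y_\ell)(1+\beta_\ell x_\ell)\ge\nu/2.
\]
Lemma D.1 gives $\|\nabla_{\tilde\bz_\ell}\Omega\|\ge\nu/(800\sqrt K)$.

4) Otherwise, $\beta_\ell>3/4$ and $\psi(y_\ell)=1$. Then $b_{\ell,k}s''_{2,k}\ge\nu(2\beta_\ell-1)\ge\nu/2$ for all $k$, and Lemma D.2 applies with $\bY=\bs_2$.
\end{proof}

\emph{The reader stays unfinished.} Let the WDs share all answers. Let $t_\ell$ count the queries of WD 2 so far with $\beta_\ell>1/2$. At most one counter increases in a round. While $t_\ell<H/2$, call the first $t_\ell$ chain keys of stage $\ell$ \emph{exposed}. Once $t_\ell\ge H/2$, call all keys of that stage exposed, including the release key and $\bb_\ell$. A round is \emph{lucky} if a cell whose key was unexposed before that round has reading at least $1/4$ at the queried points. We treat the output as an extra round that receives no answer.

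Define a surrogate oracle that first updates the counters and then answers with all unexposed keys replaced by zero vectors. In a round that is not lucky, it agrees with the true oracle. To see this, take a stage with updated counter $t_\ell<H/2$. The following hold for both oracles.
\begin{itemize}
\item The terms $\psi(x_\ell)$, $\phi(x_\ell)$, and $\psi(y_\ell)$ vanish near the query.
\item If $\beta_\ell\le1/2$, then $\psi(\beta_\ell)V_\ell$ has zero value and gradient.
\item If $\beta_\ell>1/2$, the counter has just increased. Then $\psi(x_{\ell,j})$ vanishes near the query for all $j\ge t_\ell$. There $Z_\ell\le t_\ell/H<1/2$, and $V_\ell=Z_\ell$ involves only the first $t_\ell$ chain keys.
\end{itemize}

Run the protocol with the surrogate oracle. Each query, and hence the choice of the next keys to expose, is determined by the seed, the noise, and the keys already exposed. Given these, the other keys remain independent and uniform. There are $n(H+2)\le5T$ cells. By \eqref{hoef}, some round is lucky with probability at most $5T(T+1)T^{-3}\le1/2$.

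If no round is lucky, the true and surrogate runs coincide. Since $\sum_\ell t_\ell\le T<nH/2$, some $\bb_\ell$ is still unexposed. The output then has $x_\ell<1/4$, so \eqref{d3} applies.

For large $T$, we have $1/n^2\ge36m^2/\Delta^2\ge m^2/K$. Also $m^2/K\ge L_1\Delta/(mT)$ and $L_1/H\ge L_1\Delta/(36mT)$. With probability at least $1/2$, therefore,
\begin{equation}\label{lb1}
\max_i\|\bg_i\|^2\ge\frac{c_1}{72}\min\Big\{\frac{L_1\Delta}{pT},\frac{(L_1\Delta/T)^{2/3}}{K^{1/3}}\Big\}.
\end{equation}

\subsection{The Channel Term}
If $\rho>1$, the first term of \eqref{lower} is at most the second for large $T$. Assume $1/T\le\rho\le1$.

\emph{Construction.} Give each WD one sample per class. Set $n=\lceil400\rho TK\rceil$ and $\zeta=\sqrt{\Delta/n}$. For large $T$, we have $n<T^{3/2}$ and $\zeta\le1$. Fix an odd $C^2$ function $\cl$ that is the identity on $[-2,2]$, with $|\cl|\le3$, $0\le\cl'\le1$, and $\cl''$ bounded.

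WD 1 has the reader cells and a block $\bv_1\in\mathbb R^{2K}$. WD 2 has a block $\bv_2\in\mathbb R^{2K}$. Define
\begin{align*}
\Gamma&=\sum_\ell\psi\big(1-2\|\cl(\bv_2')-\ba_\ell\|_K^2\big)\ip{\bb_\ell}{\cl(\bv_2'')},\\
\widetilde W_1&=\mathcal W+\|\bv_1\|_K^2-\ip{\cl(\bv_1)}{\bu}+\tfrac12\|\bu\|_K^2,\\
\widetilde W_2&=\tfrac12\|\bv_2\|_K^2+\nu(3-\Gamma).
\end{align*}
The $\ell$-th term of $\Gamma$ is supported where $\|\cl(\bv_2')-\ba_\ell\|_K\le1/2$. These sets are disjoint, since $\|\ba_j-\ba_\ell\|_K^2\ge3/2$. Hence $|\Gamma|\le3$, and $\bD=K\nabla\Gamma$ satisfies $\|\bD'\|_\infty\le12\cdot16\cdot3=576$ and $\|\bD''\|_\infty\le1$. Both $\widetilde W_i$ are nonnegative and, by Lemma D.2, $O(1)$-smooth.

The model parameters are $\zeta$ times these variables, and
\[
W_i=\zeta^2\widetilde W_i/9,\qquad \bs_i=\cl(\zeta\bv_i)/3.
\]
These functions are $O(1)$-smooth in the parameters. Condition \eqref{init} holds because $\widetilde W_i(\mathbf0)\le6n$.

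\head{Lemma D.4} If the reader is unfinished, then $\max_i\|\bg_i\|^2\ge c_2\zeta^2/K^2$.
\begin{proof}
Let $S(v)=\cl(\zeta v)/\zeta$. By \eqref{template}, $\bg_i$ is a universal multiple of $\zeta$ times the gradient of $\widetilde W_i-\ip{S(\bv_1)}{S(\bv_2)}$ in the variables of WD $i$. Multiplied by $K$, the $\bv_i$-parts of these gradients are
\begin{align*}
\be_1&=2\bv_1-\cl'(\bv_1)\,\bu-S'(\bv_1)S(\bv_2),\\
\be_2&=\bv_2-\nu\bD-S'(\bv_2)S(\bv_1),
\end{align*}
with entrywise products. If some entry of $\be_1$ or $\be_2$ exceeds $\nu/4$ in magnitude, we are done.

Otherwise, entrywise, $2|\bv_1|\le1+|\bv_2|+\nu/4$ and $|\bv_2|\le|\bv_1|+0.06$. All entries of $\bv_1$ and $\bv_2$ thus lie in $(-2,2)$, where $\cl$ and $S$ are the identity. Consequently,
\[
\bv_2-\bv_1=\nu\bD+\be_2,\qquad \bY:=\bv_1-\bu=\nu\bD+\be_1+\be_2.
\]
It follows that $\|\bY\|_\infty\le0.06$, $\|\bY''\|_\infty\le2\nu$, and $\|\bv_2-\bu\|_\infty\le0.12$.

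The gradient of $\widetilde W_1$ in the reader cells is that of $\mathcal W-\ip{\bY}{\bu}$ with $\bY$ held fixed. Let $\ell$ be the position. If $x_\ell\le1/2$, then $\bu'=\ba_\ell$, so the $\ell$-th factor $\psi(\cdot)$ in $\Gamma$ equals $1$. Then $\bD''=\bb_\ell$, and $b_{\ell,k}Y''_k\ge\nu/2$ for all $k$. Lemma D.2 therefore applies whether or not $x_\ell>1/2$.
\end{proof}

\emph{The reader stays unfinished.} Let $\mathbb P$ be the joint law of the keys, the seed, and the channel outputs. Let $\mathbb P_0$ be the law when the symbols of WD 2 are deleted from \eqref{chan}. Given the keys, the seed, and the earlier outputs, a slot contributes $|h_2\hat x_2|^2/\sigma_n^2\le\rho$ to the relative entropy. By the chain rule,
\begin{equation}\label{kl}
D_{\rm KL}(\mathbb P\|\mathbb P_0)\le TK^2\rho.
\end{equation}
Let $\mathcal F$ be the event that all readings exceed $3/4$ at the output of WD 1.

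Under $\mathbb P_0$, fix the seed and the noise. The queries of WD 1 then depend only on its own earlier answers. Count its output as query $T+1$. On $\mathcal F$, each $\ell$ has a first query $\tau_\ell\le T+1$ at which $x_\ell\ge1/4$.

Fix one of the $(T+1)^n$ possible vectors $(\tau_\ell)$. Consider the run in which query $t$ is answered with every key having $\tau_\ell>t$ replaced by zero. If the true first times equal $(\tau_\ell)$, this run coincides with the true one. In this run, query $t$ depends only on the keys with $\tau_\ell<t$. By independence and \eqref{hoef}, applied in increasing order of $t$, all $n$ prescribed readings reach $1/4$ with probability at most $e^{-nK/32}$. Since $T+1\le e^{K/48}$,
\[
\mathbb P_0(\mathcal F)\le(T+1)^ne^{-nK/32}\le e^{-nK/96}.
\]

Data processing gives $\mathbb P(\mathcal F)\ln(1/\mathbb P_0(\mathcal F))\le D_{\rm KL}(\mathbb P\|\mathbb P_0)+\ln2$. With \eqref{kl} and $\rho T\ge1$,
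\[
\mathbb P(\mathcal F)\le\frac{96(TK^2\rho+\ln2)}{nK}\le\frac12.
\]
By Lemma D.4, with probability at least $1/2$,
\begin{equation}\label{lb2}
\max_i\|\bg_i\|^2\ge\frac{c_2\Delta}{nK^2}\ge\frac{c_2\Delta}{401\rho TK^3}.
\end{equation}

\subsection{Completion of the Proof}
Use the construction for which the right-hand side $X$ of \eqref{lb1} or \eqref{lb2} is larger, taking the first construction if $\rho>1$. Averaged over the keys, $\E\|\bg_1\|^2+\E\|\bg_2\|^2\ge X/2$. Some fixed choice of keys therefore has $\max_i\E\|\bg_i\|^2\ge X/4$. Since $K=\lceil96\ln T\rceil$ and a maximum of two terms is at least half their sum, \eqref{lower} follows. The proof of \eqref{lb1} allowed the WDs to share all answers, which gives the last claim. \hfill$\square$

\end{document}
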